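# Smooth Static Stabilization of Controlled Diffusions with Nonvanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural stochastic control searches for a smooth static feedback together with a smooth Lyapunov function. For a deterministic system such a pair may fail to exist even when every state can be steered to the target. We prove that noise removes this obstacle. Consider $\mathrm dx=F(x,a)\mathrm dt+G(x,a)\mathrm dB_t$, with $F$ locally Lipschitz, $G$ smooth and $a$ in a connected open set. If $G$ is never the zero matrix outside the origin, then asymptotic controllability in probability is equivalent to the existence of such a pair, smooth outside the origin. No ellipticity, bracket condition, affine structure or relaxed control is needed, and $B_t$ may be scalar. The theorem holds under a weaker topological hypothesis, which is automatic when the controller can freely change the diffusion coefficient of one node. For smooth systems pinned through a constant matrix, we then characterize stabilizability by diffusion control alone. In particular, a locally Lipschitz exponential stabilizer can always be replaced, possibly with a different rate, by one that has no drift part, acts on the same nodes and uses only the plant's own Brownian motion.

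## 1 Introduction

Learning a stabilizing controller usually means training two networks, a static feedback $u$ and a Lyapunov function $V$, until the closed-loop derivative of $V$ is negative. This presupposes that a smooth pair $(V,u)$ exists. For ordinary differential equations it often does not. Asymptotic controllability gives a discontinuous feedback (Clarke et al., 1997), but topological obstructions can exclude both continuous feedbacks (Brockett, 1983) and smooth control Lyapunov functions (Clarke et al., 1998). Even a smooth control Lyapunov function gives, in general, only a measure-valued feedback (Artstein, 1983).

Zhang, Zhu and Lin (2022) train such pairs for stochastic differential equations (SDEs). Their controller is added to the diffusion coefficient and shares the plant's Brownian motion. In one experiment it acts on a single node of a network. Their stability conditions are sufficient, which leaves open when the pair being sought exists. They also ask about the trade-off between control in the drift and control in the diffusion.

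The existence problem has two difficulties. Degenerate noise does not regularize value functions. Moreover, the controls that decrease $V$ at a given state form a nonconvex set, so local controllers cannot be averaged. We resolve both using only that the noise is nonzero. The contributions are:

- the equivalence of controllability in probability, smooth static stabilizability and the existence of a smooth pair $(V,u)$, for SDEs with a smooth diffusion coefficient satisfying the nonvanishing Assumption 2.2 (Theorem 3.1);
- under the same assumptions, a selection theorem that produces ordinary smooth feedbacks without convexity (Theorem 3.2);
- necessary and sufficient conditions for asymptotic and exponential stabilization of smooth pinned SDEs by diffusion control alone (Theorems 4.1 and 4.2).

Throughout, smoothness of $V$ and $u$ is asserted outside the origin.

### 1.1 Related Works

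**• Stochastic Control Lyapunov Functions.** Florchinger (1997) constructs feedbacks for affine systems from a given smooth Lyapunov function. Bardi and Cesaroni (2005) and Cesaroni (2006) treat almost sure stabilizability of degenerate diffusions with nonsmooth Lyapunov functions. The classical regularity theory for controlled diffusions relies on nondegeneracy (Krylov, 1980).

**• Noise and Topological Obstructions.** Nishimura et al. (2011) give a Lyapunov-type sufficient condition and stabilize the Brockett integrator with one Wiener process. Elamvazhuthi (2026) treats fully actuated systems on compact manifolds and on domains with obstacles. These are the closest predecessors of Theorem 3.1. A deterministic analogue is the time-varying feedback of Coron (1992).

**• Stabilization by Noise.** The classical results allow noise on all coordinates (Arnold et al., 1983; Mao, 1994; Appleby et al., 2008). Barbu (2013) uses localized noise for parabolic equations, and Della Rossa and DeLellis (2020) give local criteria for pinning noisy networks.

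**• Methods.** We use Perron's method (Ishii, 1987), with a compactness argument as in Bayraktar and Sîrbu (2013), and sup-convolution (Jensen et al., 1988). The proof of Theorem 3.2 is related in spirit to patchy feedbacks (Ancona and Bressan, 1999), transverse triangulations (Thurston, 1974) and the h-principle (Gromov, 1986).

## 2 Preliminaries

Consider the Itô equation

$$\mathrm dx_t=F(x_t,a_t)\,\mathrm dt+G(x_t,a_t)\,\mathrm dB_t,\qquad x_t\in\mathbb R^d,\quad a_t\in\mathcal A,\tag{1}$$

where $\mathcal A\subset\mathbb R^k$ is open and $B_t$ is an $\ell$-dimensional Brownian motion, $\ell\ge1$. A *control* is a progressively measurable process with values in a compact subset of $\mathcal A$, on any filtered probability space carrying the Brownian motion. Thus controls may use memory and additional randomness.

**Notations.** We write $\Omega=\mathbb R^d\setminus\{0\}$ and $\mathbb B_R=\{|x|<R\}$, where $|\cdot|$ is the Euclidean or Frobenius norm. Smooth means $C^\infty$. The generator is

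$$\mathcal L_aV=F(x,a)\cdot\nabla V+\tfrac12\operatorname{tr}\big(G(x,a)^\top\nabla^2V\,G(x,a)\big).$$

For a feedback $u$, the symbol $\mathcal L_u$ means that $a=u(x)$. A feedback $u:\Omega\to\mathcal A$ is *noisy* if $G(x,u(x))\ne0$ for all $x\in\Omega$.

**Assumption 2.1 (Regularity).** On $\mathbb R^d\times\mathcal A$, the drift $F$ is locally Lipschitz and $G$ is smooth.

**Assumption 2.2 (Nonvanishing Noise).** There is a smooth noisy feedback $u_0$ with the following property. Let $\mathcal A_0(x)$ be the connected component of $u_0(x)$ in $\{a:G(x,a)\ne0\}$. For all $x\in\Omega$ and $a\in\mathcal A$, the pair $(F,GG^\top)(x,a)$ lies in the closed convex hull of
$$\{(F,GG^\top)(x,a'):a'\in\mathcal A_0(x)\}.$$

No stability is required of $u_0$. The assumption holds whenever $\mathcal A$ is connected and $G\neq0$ on $\Omega\times\mathcal A$.

**Definition 2.1 (Controllability).** For $0<r<R$, let $p_{r,R}(x)$ be the supremum over controls of the probability of entering $\mathbb B_r$ before leaving $\mathbb B_R$, starting at $x$. Put $p_R=\inf_r p_{r,R}$. System (1) is *asymptotically controllable in probability* if

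$$\lim_{x\to0}p_R(x)=1\ \text{ for every }R,\qquad \lim_{R\to\infty}p_R(x)=1\ \text{ for every }x.\tag{2}$$

**Definition 2.2 (Stabilizer).** For a smooth $u:\Omega\to\mathcal A$, let $\zeta\le\infty$ be the lifetime in $\Omega$ of the closed-loop solution. We call $u$ a *stabilizer* if $x_t\to0$ almost surely as $t\uparrow\zeta$ from every initial state, and
$$\lim_{x_0\to0}\mathbb P\Big(\sup_{t<\zeta}|x_t|\ge R\Big)=0\quad\text{for every }R>0.$$

This is global asymptotic stability in probability, with trajectories stopped if they reach the origin. If $\mathcal A$ is unbounded, a stabilizer may be unbounded near the origin.

**Definition 2.3 (Certificate).** A *certificate* is a pair of smooth maps $V:\Omega\to(0,\infty)$ and $u:\Omega\to\mathcal A$ such that $V\to0$ at the origin, $V\to\infty$ at infinity, and $\mathcal L_uV<0$ on $\Omega$.

## 3 Designing Smooth Stochastic Controllers

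### 3.1 Existence of a Certificate

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

*(i) system (1) is asymptotically controllable in probability;*

*(ii) it has a stabilizer;*

*(iii) it has a certificate.*

*The feedback in (ii) and (iii) can be chosen homotopic to $u_0$ through noisy feedbacks.*

The proof is in Appendix A.6. Its basic tool is a small concave crease added to $V$ along a hypersurface. The crease barely increases $\mathcal L_aV$ anywhere. On the hypersurface, it makes $\mathcal L_aV$ as negative as we wish for all controls whose noise is transverse to it.

Creases first allow us to smooth the minimum of two control Lyapunov functions, so that Perron's method can be run among smooth functions. They then allow us to pass from one control value to another across nested thin walls, however bad the intermediate values are. This second step is the following theorem, proved in Appendix A.2.

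**Theorem 3.2 (Selection without Convexity).** *Suppose Assumptions 2.1 and 2.2 hold. Let $V:\Omega\to(0,\infty)$ be smooth, with $\inf_a\mathcal L_aV(x)<0$ at every $x\in\Omega$. Let $O\subset\Omega$ be an open set containing $\{\mathcal L_{u_0}V\ge0\}$. Then there are smooth $\tilde V$ and $u$ with*
$$V/2\le\tilde V\le2V,\qquad \mathcal L_u\tilde V<0\quad\text{on }\Omega,$$
*and $(\tilde V,u)=(V,u_0)$ outside $O$. Moreover, $u$ is smoothly homotopic to $u_0$ through noisy feedbacks.*

### 3.2 Two Consequences

Call $\dot x=F(x,a)$ *globally asymptotically controllable* if every state can be driven asymptotically to $0$, along trajectories whose supremum norm tends to $0$ with the initial state. The inputs are required to stay in a compact subset of $\mathcal A$ on each bounded time interval.

**Corollary 3.3.** *Let $F$ be locally Lipschitz, $\mathcal A$ connected and open, and $\dot x=F(x,a)$ globally asymptotically controllable. Let $e$ be any smooth vector field on $\mathbb R^d$ without zeros in $\Omega$. Then there are smooth $u:\Omega\to\mathcal A$ and $\theta:\Omega\to(0,1)$ that stabilize*
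$$\mathrm dx=F(x,u(x))\,\mathrm dt+\theta(x)e(x)\,\mathrm dB_t,$$
*where $B_t$ is scalar.*

*Proof.* Use the control set $\mathcal A\times(-1,1)$. Taking $\theta=0$ gives (2). The values $\pm\theta$ give the same generator, so Assumption 2.2 holds with a constant reference feedback having $\theta=1/2$. Apply Theorem 3.1. The homotopy keeps $\theta$ positive. ∎

Thus an arbitrarily weak dither on any one coordinate suffices, even if that coordinate is not actuated.

The exponential stabilizer (ES) of Zhang et al. (2022) is trained on the positive part of
$$b\,\frac{\mathcal L_uV}{V}-\frac{|G^\top\nabla V|^2}{V^2},\qquad b>2.\tag{3}$$

**Corollary 3.4.** *Suppose Assumptions 2.1 and 2.2 and condition (2) hold. For every $b>2$ and compact $K\subset\Omega$, there are feedforward tanh networks $V$ and $u$ such that $V>0$ and (3) is negative throughout $K$.*

*Proof.* Take a certificate $(V_*,u)$ and put $V=V_*^{b/(b-2)}$. Then (3) equals $\frac{b^2}{b-2}\mathcal L_uV_*/V_*<0$. This survives $C^2$ approximation on $K$, and tanh networks are dense in that topology (Hornik, 1991). ∎

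The corollary concerns unconstrained networks. It does not assert that $V$ can be taken convex.

## 4 Pinning Control without Drift

Let $f$ and $g$ be smooth and vanish at the origin. Let $P\in\mathbb R^{d\times m}$, $m\ge1$, have orthonormal columns, for instance the coordinate vectors of the pinned nodes. Consider

$$\mathrm dx=[f(x)+Pu_f]\,\mathrm dt+[g(x)+Pu_g]\,\mathrm dB_t,\qquad u_f\in\mathbb R^m,\quad u_g\in\mathbb R^{m\times\ell}.\tag{4}$$

Assumption 2.2 always holds for (4), with or without $u_f$. To see this, put $g^\perp=(I-PP^\top)g$ and $a=P^\top g+u_g$. The diffusion coefficient $g^\perp+Pa$ vanishes only when $g^\perp=0$ and $a=0$. Hence $a_0(x)=|x|E$ is noisy for any fixed matrix $E\ne0$. The controls with nonzero noise form a dense connected set, unless $m=\ell=1$ and $g^\perp(x)=0$. In that case there are two components, and they give the same generators. So *every* smooth noisy feedback can serve as the reference feedback.

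### 4.1 Asymptotic Stabilizer

Let $q_{r,R}(x)$ be the supremum, over controls $(u_f,u_g)$, of the probability of entering $\mathbb B_r$ before
$$|x_t|+\int_0^t|u_f(s)|\,\mathrm ds$$
reaches $R$. Put $q_R=\inf_rq_{r,R}$. We say that (4) is *controllable with finite effort* if (2) holds with $q_R$ in place of $p_R$.

**Theorem 4.1.** *System (4) has a stabilizer with $u_f\equiv0$ if and only if it is controllable with finite effort.*

The proof is in Appendix A.7.

### 4.2 Exponential Stabilizer

An *exponential stabilizer* is a locally Lipschitz feedback $(u_f,u_g)$ on $\mathbb R^d$, vanishing at $0$, with two properties. First, $x_t\to0$ almost surely from every initial state. Second, there is $\lambda>0$ such that for every $\varepsilon>0$ there are $C,\delta>0$ with

$$\mathbb P\big(|x_t|\le C|x_0|e^{-\lambda t}\text{ for all }t\ge0\big)\ge1-\varepsilon\qquad\text{whenever }|x_0|\le\delta.\tag{5}$$

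By the strong Markov property, $\limsup_{t\to\infty} t^{-1}\log|x_t|\le-\lambda$ almost surely from every initial state. In particular, the closed loop is almost surely exponentially stable in the sense of Zhang et al. (2022).

The *linearization* of (4) is obtained by replacing $f$ and $g$ with their linear parts at $0$.

**Theorem 4.2.** *The following are equivalent:*

*(i) system (4) has an exponential stabilizer;*

*(ii) system (4) and its linearization are both controllable with finite effort;*

*(iii) system (4) has an exponential stabilizer with $u_f\equiv0$ and $u_g$ smooth on $\Omega$.*

The proof is in Appendix A.8. The rates in (i) and (iii) need not agree.

## 5 Examples

### 5.1 A Nonholonomic System

Consider $\dot z_1=y_1$, $\dot z_2=y_2$, $\dot z_3=z_1y_2-z_2y_1$, with $y\in\mathbb R^2$ pinned. The deterministic system with $\dot y=u_f$ violates Brockett's condition, because no velocity has the form $(0,0,\varepsilon,0,0)$ with $\varepsilon\ne0$.

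A linear input steers $(z_1,z_2,y)$ to zero. A loop of size $O(|z_3|^{1/2})$, starting and ending at rest, then cancels $z_3$. The effort and the excursion are finite and tend to zero with the initial state. By Theorem 4.1, a feedback $\mathrm dy=u_g(z,y)\,\mathrm dB_t$ with one scalar Brownian motion stabilizes the system.

### 5.2 Finite Effort Cannot Be Omitted

Consider the swing $\dot q=p$, $\dot p=-(1+y)q$, with $y$ pinned. The feedback $\dot y=pq-y$ gives $\frac{\mathrm d}{\mathrm dt}(q^2+p^2+y^2)=-2y^2$, and it is globally stabilizing by LaSalle's principle.

Suppose that $\mathrm dy=u_g\,\mathrm dB_t$ were stabilizing. Start near the origin with $(q,p)\ne0$, and put $H=p^2+(1+y)q^2$. While $|y|<1/2$,
$$\mathrm d\log H=\frac{q^2}{H}\,\mathrm dy-\frac{q^4}{2H^2}\,\mathrm d\langle y\rangle,\qquad 0\le \frac{q^2}{H}\le2.$$
The event $\sup|y|<1/2$ has positive probability. On it, the local martingale $y$ has finite total quadratic variation. Thus $\log H$ has a finite limit, contradicting convergence to the origin.

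### 5.3 Connectedness Cannot Be Omitted

Take $\mathcal A=\mathbb R$ and
$$\mathrm dx=(a^2+4a|a|\sin x)\,\mathrm dt+a\,\mathrm dB_t.$$
The feedback $u_0\equiv1$ is noisy. Switching between $a=\pm1$ produces, as a weak solution, a diffusion with unit variance and drift $1-4\operatorname{sgn}(x)|\sin x|$. This diffusion is recurrent, so (2) holds.

A stabilizer cannot vanish on $(0,\infty)$, since that would create an equilibrium. It therefore has constant sign there. The closed loop is then a time change of $\mathrm dx=(1\pm4\sin x)\mathrm dt+\mathrm dB_t$, whose scale function is bounded at $+\infty$. Hence no stabilizer exists.

## 6 Conclusion and Future Works

Under Assumptions 2.1 and 2.2, memory, discontinuity and additional randomness do not enlarge the class of systems that can be stabilized in probability. For the smooth pinned model (4), drift control is also unnecessary for exponential stabilization.

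These are existence results. They give no bounds on gains, energy or network size, and no guarantee that training finds a certificate. Obtaining such bounds, and treating diffusion coefficients that are only Lipschitz, are natural next problems.

## Appendix A: Proofs

Assumptions 2.1 and 2.2 are in force. Lemmas A.1 and A.3 use only Assumption 2.1.

### A.1 Correctors

For $\kappa\ge0$, call a smooth function $V$ *$\kappa$-admissible at $x$* if $\mathcal L_aV(x)<\kappa V(x)$ for some $a\in\mathcal A$. On a compact set of such points, finitely many values of $a$ suffice.

An *$\varepsilon$-corrector* is a function $w\in C_c^\infty(\Omega)$ with
$$|w|\le\varepsilon,\qquad|\nabla w|\le\varepsilon,\qquad\nabla^2w\le\varepsilon I.$$
The Hessian is bounded from above only. On any compact set of pairs $(x,a)$ we have $\mathcal L_aw-\kappa w\le C\varepsilon$, with $C$ independent of $w$. Therefore, on compact sets, both admissibility and strict inequalities $\mathcal L_aV<\kappa V$ persist when a sufficiently small corrector is added.

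**Lemma A.1.** *Let $O\subset\Omega$ be open, $\mathcal C\subset O\times\mathcal A$ compact, and $h_1,\dots,h_N\in C^\infty(O)$. Suppose that each $(x,a)\in\mathcal C$ satisfies*
$$h_j(x)=0,\qquad G(x,a)^\top\nabla h_j(x)\ne0$$
*for some $j$. Then for all $M,\varepsilon>0$ there is an $\varepsilon$-corrector $w$, supported in $O$, with $\mathcal L_aw(x)<-M$ on $\mathcal C$.*

*Proof.* The set $\mathcal C$ is the countable union of the compact sets
$$\mathcal C_{j,i}=\{(x,a)\in\mathcal C:\ h_j=0,\ |G^\top\nabla h_j|\ge1/i\}.$$
Fix $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ near the projection of $\mathcal C$. Put $\phi(s)=\sqrt{\eta^4+s^2}$ and $w=-\eta\chi\phi(h_j)$. Since $|\phi'|\le1$, both $w$ and $\nabla w$ are $O(\eta)$ as $\eta\downarrow0$, and
$$\nabla^2w=-\eta\chi\,\phi''(h_j)\nabla h_j\nabla h_j^\top+O(\eta).$$
As $\phi''\ge0$, the function $w$ is an $O(\eta)$-corrector. As $\phi''(0)=\eta^{-2}$, we have $\mathcal L_aw\le-1/(2\eta i^2)+O(\eta)$ on $\mathcal C_{j,i}$.

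Let $C$ be such that every $\varepsilon'$-corrector satisfies $\mathcal L_aw\le C\varepsilon'$ on $\mathcal C$. Enumerate the sets $\mathcal C_{j,i}$ by $n\ge1$. Choose a $2^{-n}\varepsilon$-corrector $w_n$ with $\mathcal L_aw_n<-M-C\varepsilon$ on the $n$th set. Finitely many of the open sets on which these inequalities hold cover $\mathcal C$. The sum of the corresponding $w_n$ is the required corrector. ∎

### A.2 Proof of Theorem 3.2

**Step 1: transverse boxes.** Call two continuous feedbacks $u,u'$ *adjacent at $z$* if the segment $[u(z),u'(z)]$ lies in $\mathcal A$ and there is $n\in\mathbb R^d$ with $G(z,a)^\top n\ne0$ for all $a$ in this segment. This condition is open in $z$ and $n$.

Choose a basis $n_1,\dots,n_d$ of $\mathbb R^d$ consisting of vectors close to $n$. For all sufficiently small $\delta$, the parallelepiped
$$D=\{x:|n_i\cdot(x-z)|<\delta,\ i=1,\dots,d\}$$
satisfies $G(x,a)^\top n_i\ne0$ for all $i$, all $x\in\bar D$ and all $a\in[u(x),u'(x)]$. We call $D$ a *box for $(u,u')$*. Its diameter tends to zero with $\delta$. Using the affine functions that define its faces, Lemma A.1 applies to
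$$\{(x,a):x\in\partial D,\ a\in[u(x),u'(x)]\}.$$
The same is true if $D$ is a finite union of boxes.

**Step 2: cutting the bad set.** Call a point *bad* for the current pair $(V,u)$ if $\mathcal L_uV\ge0$ there. We start with $u=u_0$ and keep the name $V$ after each modification.

Let $z$ be bad. Since $\mathcal L_aV(z)$ is linear in $(F,GG^\top)$, Assumption 2.2 gives $a_z\in\mathcal A_0(z)$ with $\mathcal L_{a_z}V(z)<0$. Join $u_0(z)$ to $a_z$ by a polygonal path in the connected open set $\mathcal A_0(z)$, and subdivide it finely. We obtain a chain of feedbacks
$$u_0,\ u_1,\ \dots,\ u_N\equiv a_z,$$
all constant except the first, in which consecutive members are adjacent at $z$.

Choose a box $D_z\Subset O$ for $(u_0,u_0)$, of diameter less than $|z|/4$, on whose closure all these adjacencies and the inequality $\mathcal L_{a_z}V<0$ hold. By taking finite subcovers on dyadic shells, select boxes $D_1,D_2,\dots$ that cover the bad set and are locally finite in $\Omega$. Write $a_i$ for the final value of the chain of $D_i$.

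Use Lemma A.1 to add one corrector for each $\partial D_i$, so that $\mathcal L_{u_0}V<0$ on all these boundaries. Take the supports locally finite and inside $O$. Take the correctors so small that $\mathcal L_{a_i}V<0$ persists on each $\bar D_i$ and no bad point appears outside $\bigcup_iD_i$. By local finiteness, this imposes only finitely many smallness requirements on each corrector.

The cells $Q_i=D_i\setminus\bigcup_{j<i}\bar D_j$ are open and disjoint. They cover the bad set, and their boundaries contain no bad points. Hence the bad points of each cell form a compact subset of that cell.

**Step 3: following the chain.** Fix a cell $Q$ with chain $u_0,\dots,u_N$. By modifications compactly supported in $Q$, we arrange the following for $j=0,\dots,N$ in turn:

> The bad set $Z_j$ in $Q$ is compact, $u=u_j$ on an open set $O_j$ with $Z_j\subset O_j\Subset Q$, and $\mathcal L_{u_N}V<0$ on $\bar Q$.

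This holds for $j=0$. Suppose it holds for some $j<N$. Cover $Z_j$ by finitely many boxes for $(u_j,u_{j+1})$, with union $D\Subset O_j$. By Lemma A.1, add a corrector supported in $O_j$ so that
$$\mathcal L_aV(x)<0\quad\text{for all }a\in[u_j(x),u_{j+1}(x)]\tag{6}$$
at every $x\in\partial D$. Take it so small that $\mathcal L_uV<0$ persists on the compact set $\bar O_j\setminus D$ and $\mathcal L_{u_N}V<0$ persists on $\bar Q$.

By continuity, (6) holds on an open neighborhood $T$ of $\partial D$. Now choose $\chi_j\in C_c^\infty(D;[0,1])$ equal to $1$ near the compact set $D\setminus T$, and replace $u$ in $D$ by
$$(1-\chi_j)u_j+\chi_ju_{j+1}.$$
There are no bad points in $Q\setminus D$, and by (6) there are none in $D\cap T$. The new bad set thus lies in $D\setminus T$, near which $u=u_{j+1}$. This completes the induction.

For $j=N$, a bad point would satisfy both $u=u_N$ and $\mathcal L_{u_N}V<0$. So there are none.

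Do this in every cell. Local finiteness makes the resulting pair smooth, and taking all correctors small gives the stated bounds on $\tilde V$. Switching on $\chi_0,\chi_1,\dots$ smoothly, one after another in each cell, gives the homotopy. Adjacency ensures that the noise never vanishes along it. ∎

### A.3 Smoothing a Minimum

**Lemma A.2.** *Let $K\subset\Omega$ be compact and let $V_1,V_2$ be smooth on an open set $O\supset K$. Suppose each is $\kappa$-admissible at the points of $K$ where it does not exceed the other. For every $\varepsilon>0$ there is $V\in C^\infty(O)$ that is $\kappa$-admissible on $K$, lies within $\varepsilon$ of $\min(V_1,V_2)$, and equals this minimum wherever $|V_1-V_2|\ge\varepsilon$.*

*Proof.* Put $h=V_1-V_2$. Let $Y_1,\dots,Y_\ell$ be the columns of $G(x,u_0(x))$, regarded as smooth vector fields. Let $\mathcal P$ be the space of polynomials of degree at most $d$.

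If $Y_l(x)\ne0$, the linear map
$$\mathcal P\ni\pi\mapsto(\pi,Y_l\pi,\dots,Y_l^d\pi)(x)\in\mathbb R^{d+1}$$
is onto. Indeed, it is triangular with nonzero diagonal on the polynomials $\langle Y_l(x),\cdot-x\rangle^j$, $0\le j\le d$. Hence the pairs $(x,\pi)$ with $Y_l(x)\ne0$ and $Y_l^j(h+\pi)(x)=0$ for all $0\le j\le d$ form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero.

Choose a small $\pi$ outside these $\ell$ null sets. Replace $V_1$ by $V_1+\chi\pi$, where $\chi$ is a cutoff supported in $\Omega\cap\{|h|<\varepsilon\}$ and equal to $1$ near $K\cap\{h=0\}$. Update $h$ accordingly. For small $\pi$, the admissibility hypothesis persists and the new set $\Gamma=K\cap\{h=0\}$ lies in the interior of $\{\chi=1\}$.

Since $u_0$ is noisy, every $x\in\Gamma$ now satisfies
$$Y_l^jh(x)=0,\qquad Y_l(Y_l^jh)(x)\ne0$$
for some $l$ and some $j<d$. So Lemma A.1 applies to $\{(x,u_0(x)):x\in\Gamma\}$ with the functions $Y_l^jh$. Add the same small corrector, supported close to $\Gamma$, to both $V_1$ and $V_2$, so that $\mathcal L_{u_0}V_i<\kappa V_i$ on $\Gamma$ for $i=1,2$. For small $\tau$, these inequalities hold on $K\cap\{|h|\le\tau\}$ with a margin independent of $\tau$.

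Let $\psi$ be smooth and concave, with $\psi(s)=\min(s,0)$ for $|s|\ge1$. Put $V=V_2+\tau\psi(h/\tau)$. Where $|h|>\tau$, this coincides locally with the smaller $V_i$. Where $|h|\le\tau$, we have $V-V_i=O(\tau)$ and
$$\mathcal L_{u_0}V\le\theta\,\mathcal L_{u_0}V_1+(1-\theta)\,\mathcal L_{u_0}V_2,\qquad\theta=\psi'(h/\tau)\in[0,1].$$
Thus $V$ has the required properties for small $\tau$. ∎

### A.4 A Verification Inequality

For an upper semicontinuous $U$, we say that $\mathcal L_aU\ge\kappa U-c(a)$ holds *in the viscosity sense* if $\mathcal L_a\varphi(x)\ge\kappa U(x)-c(a)$ whenever $\varphi$ is smooth and $U-\varphi$ has a local maximum at $x$. The next lemma is of a standard type. We include a proof for semicontinuous functions.

**Lemma A.3.** *Let $O\subset\mathbb R^d$ be open, $U:O\to[-1,0]$ upper semicontinuous, $\kappa\ge0$, and $c:\mathcal A\to[0,\infty)$ continuous. Suppose $\mathcal L_aU\ge\kappa U-c(a)$ in the viscosity sense for all $a$. If $\tau$ is a bounded stopping time up to which a controlled trajectory stays in a fixed compact subset of $O$, then*
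$$U(x_0)\le\mathbb E\Big[e^{-\kappa\tau}U(x_\tau)+\int_0^\tau c(a_t)\,\mathrm dt\Big].$$

*Proof.* We work near the given compact set. All estimates are uniform over the compact range of the control. Put
$$U_\nu(x)=\sup_{\xi\in O}\Big\{U(\xi)-\frac{|x-\xi|^2}{2\nu}\Big\}.$$
For small $\nu$ the supremum is attained, at a point with $|x-\xi|^2\le2\nu$. The function $U_\nu+|x|^2/(2\nu)$ is convex, and $U_\nu\downarrow U$ as $\nu\downarrow0$.

By Alexandrov's theorem, $U_\nu$ has a second-order expansion almost everywhere. Its Hessian $H\ge-I/\nu$ is the density of the absolutely continuous part of the distributional Hessian, whose singular part is positive semidefinite (Evans and Gariepy, 1992, Chapter 6).

At such a point $x$, with maximizer $\xi$, the gradient is $p=(\xi-x)/\nu$. For $\eta>0$, define a symmetric matrix $Y$ by
$$y^\top Yy=\min_z\big\{z^\top(H+\eta I)z+|z-y|^2/\nu\big\}.$$
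The minimum is attained at $z=Ty$ for a fixed matrix $T$. Then
$$U(\xi+y)\le U_\nu(x+Ty)+\frac{|x+Ty-\xi-y|^2}{2\nu}\le U(\xi)+p\cdot y+\tfrac12y^\top Yy+o(|y|^2).$$
Apply the viscosity inequality at $\xi$. In the definition of $Y$, take $y$ and $z$ to be corresponding columns of $G(\xi,a)$ and $G(x,a)$. Using $U(\xi)\ge U_\nu(x)$ and letting $\eta\downarrow0$, we obtain
$$\mathcal L_aU_\nu(x)\ge\kappa U_\nu(x)-c(a)-C|x-\xi|^2/\nu,$$
where $C$ depends only on the Lipschitz constants of $F$ and $G$. Since $|x-\xi|^2/(4\nu)\le U_{2\nu}(x)-U_\nu(x)$,
$$\mathcal L_aU_\nu\ge\kappa U_\nu-c(a)-e_\nu\quad\text{a.e.},\qquad e_\nu:=4C(U_{2\nu}-U_\nu).\tag{7}$$
The functions $e_\nu$ are continuous and uniformly bounded, and they tend to zero pointwise.

Fix $\nu$ and mollify at scale $s$, setting $\Psi=U_\nu*\phi_s$. With $S=H+I/\nu\ge0$, we have $\nabla^2\Psi+I/\nu\ge S*\phi_s$. Because $U_\nu$ is Lipschitz, this also gives $\operatorname{tr}(S*\phi_s)=O(1/s)$. For any matrices $G,G'$ and $0<\theta<1$,
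$$\operatorname{tr}(G^\top SG)\ge(1-\theta)\operatorname{tr}(G'^\top SG')-\theta^{-1}|G-G'|^2\operatorname{tr}S.$$
Use this with $G=G(x,a)$, $G'=G(x',a)$, $S=S(x')$ and $\theta=\sqrt s$, and integrate against $\phi_s(x-x')\,\mathrm dx'$. The last term contributes $O(\sqrt s)$. By (7), $\frac12\operatorname{tr}(G'^\top SG')$ is at least the value at $x'$ of the bounded function
$$\kappa U_\nu-c(a)-e_\nu-F\cdot\nabla U_\nu+|G|^2/(2\nu).$$
Also $(F\cdot\nabla U_\nu)*\phi_s=F\cdot\nabla\Psi+O(s)$. Consequently
$$\mathcal L_a\Psi\ge\kappa\Psi-c(a)-e_\nu-o(1)$$
uniformly as $s\downarrow0$. Apply Itô's formula to $e^{-\kappa t}\Psi(x_t)$ and take expectations. Let $s\downarrow0$ and then $\nu\downarrow0$, using bounded convergence. ∎

### A.5 Construction of a Smooth Control Lyapunov Function

For $0<r<R$ and $\kappa>0$, let $\mathcal F_{r,R,\kappa}$ be the set of $W\in C^\infty(\mathbb R^d)$ such that

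- $|W|<1$ on $\bar{\mathbb B}_R$, and $W>0$ on $\partial\mathbb B_R$;
- $W$ is $\kappa$-admissible on $\{r\le|x|\le R\}$.

Let $U=U_{r,R,\kappa}$ be its pointwise infimum on $\bar{\mathbb B}_R$. This function is upper semicontinuous. The class contains the constants in $(0,1)$, so $-1\le U\le0$. No differential inequality is imposed in $\mathbb B_r$, so $U=-1$ there.

**Lemma A.4.**

*(a) If $\varphi$ is continuous and $U<\varphi$ on a compact subset of $\bar{\mathbb B}_R$, then some $W\in\mathcal F_{r,R,\kappa}$ satisfies $W<\varphi$ on that set.*

*(b) For every $a$, $\mathcal L_aU\ge\kappa U$ in $\mathbb B_R$ in the viscosity sense.*

*(c) If $R'\ge R$ and $0<\kappa'\le\kappa$, then $U_{r,R',\kappa'}\le U_{r,R,\kappa}$ on $\bar{\mathbb B}_R$.*

*Proof.* (a) Finitely many open sets $\{W_i<\varphi\}$ cover the compact set. Apply Lemma A.2 repeatedly to approximate $\min_iW_i$ within the class.

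(b) Suppose $\varphi$ touches $U$ from above at $z$ and $\mathcal L_a\varphi(z)<\kappa U(z)$. If $U(z)=-1$, then $\varphi$ has a local minimum at $z$, so $\mathcal L_a\varphi(z)\ge0$, a contradiction. Thus $U(z)>-1$, and in particular $z\ne0$.

Add $|x-z|^4$ to $\varphi$. There are a small closed ball $D\subset\mathbb B_R\cap\Omega$ centered at $z$ and a number $\eta>0$ such that $\varphi-\eta$ is $\kappa$-admissible and greater than $-1$ on $D$, and greater than $U$ on $\partial D$. By (a), choose $W$ in the class with $W<\varphi-\eta$ on $\partial D$. Extend $\varphi-\eta$ from $D$ to a smooth function exceeding $W$ outside $D$. Lemma A.2, applied to this function and $W$, gives a member of the class that is smaller than $U(z)$ at $z$. This is a contradiction.

(c) Write $U'=U_{r,R',\kappa'}$ and take $W\in\mathcal F_{r,R,\kappa}$. A positive maximum of $U'-W$ on $\bar{\mathbb B}_R$ would be attained at a point $z$ with $r\le|z|<R$. By (b), for every $a$,
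$$\mathcal L_aW(z)\ge\kappa'U'(z)\ge\kappa U'(z)>\kappa W(z).$$
This contradicts the admissibility of $W$. ∎

Put $U_R^*=\sup_{0<r<R}\inf_{\kappa>0}U_{r,R,\kappa}$.

**Proposition A.5.** *Suppose that*
$$\lim_{x\to0}U_R^*(x)=-1\ \text{ for every }R,\qquad\lim_{R\to\infty}U_R^*(x)=-1\ \text{ for every }x.\tag{8}$$
*Then there is a smooth $V:\Omega\to(0,\infty)$ that is $0$-admissible on $\Omega$, tends to $0$ at the origin and tends to $\infty$ at infinity.*

*Proof.* We first find radii $\rho_n$, $n\in\mathbb Z$, with $\rho_{n+1}>2\rho_n$, and functions
$$W_n\in\mathcal F_{\rho_{n-1},\rho_{n+1},\kappa_n},\qquad W_n<-3/4\ \text{ on }\bar{\mathbb B}_{\rho_n}.$$

Set $\rho_1=1$. For $n=0,-1,\dots$, use the first limit in (8) to choose $\rho_n<\rho_{n+1}/2$ with $U^*_{\rho_{n+1}}<-3/4$ on $\bar{\mathbb B}_{\rho_n}$. At each point of this ball, $U_{\rho_{n-1},\rho_{n+1},\kappa}<-3/4$ for some $\kappa$. Upper semicontinuity, compactness and Lemma A.4(c) give one $\kappa_n$ for the whole ball.

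For $n=1,2,\dots$, the second limit in (8) gives, at each point of $\bar{\mathbb B}_{\rho_n}$, numbers $R>2\rho_n$ and $\kappa$ with $U_{\rho_{n-1},R,\kappa}<-3/4$. The same argument gives one pair $(\rho_{n+1},\kappa_n)$ for the whole ball. In both cases Lemma A.4(a) supplies $W_n$.

Put $V_n=2^n(5+4W_n)$. This function is $0$-admissible at the points of $\{\rho_{n-1}\le|x|\le\rho_{n+1}\}$ where $W_n\le0$, that is, where $V_n\le5\cdot2^n$. On the shell $K_n=\{\rho_n\le|x|\le\rho_{n+1}\}$ we have
$$V_n>2^n,\qquad 2^{n+1}<V_{n+1}<2^{n+2}.$$
Hence $V_n$ and $V_{n+1}$ satisfy the hypothesis of Lemma A.2 on $K_n$, with $\kappa=0$. On the inner sphere, $V_n<2^{n+1}<V_{n+1}$. On the outer sphere, $V_n>5\cdot2^n>V_{n+1}$.

Lemma A.2 therefore gives a $0$-admissible function on $K_n$, with values in $(2^{n-1},2^{n+3})$, equal to $V_n$ near the inner sphere and to $V_{n+1}$ near the outer one. These functions join smoothly to form $V$. ∎

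### A.6 Proof of Theorem 3.1

**(i) ⇒ (iii).** Let $r'<r\le|x_0|<R'<R$. Apply Lemmas A.3 and A.4(b), stopping at time $t$ or on leaving $\{r'<|x|<R'\}$. For every control,
$$U_{r,R,\kappa}(x_0)\le-e^{-\kappa t}\,\mathbb P(\text{exit through }|x|=r'\text{ by time }t).$$
Let $\kappa\downarrow0$, and then $t\to\infty$, $r'\uparrow r$ and $R'\uparrow R$. This gives $\inf_\kappa U_{r,R,\kappa}\le-p_{r,R}$, which also holds trivially in $\mathbb B_r$. Thus $U_R^*\le-p_R$, and (8) follows from (2). Proposition A.5 and Theorem 3.2 give a certificate and the homotopy.

**(iii) ⇒ (ii).** The process
$$V(x_t)+\int_0^t|\mathcal L_uV(x_s)|\,\mathrm ds$$
is a nonnegative local martingale on $[0,\zeta)$. Hence $\mathbb P(\sup_t V(x_t)\ge c)\le V(x_0)/c$, which gives stability. Moreover, both terms have finite limits almost surely. If the limit of $V(x_t)$ were positive, the path would stay in a compact subset of $\Omega$. Then $\zeta=\infty$ and the integral would diverge. So $x_t\to0$.

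**(ii) ⇒ (i).** Use the feedback until the path leaves $\{r/2<|x|<R\}$, and a constant value afterwards. This is a control, so $p_R(x_0)\ge\mathbb P(\sup_{t<\zeta}|x_t|<R)$. Stability gives the first limit in (2), and almost sure boundedness of the paths gives the second. ∎

### A.7 Proof of Theorem 4.1

Necessity follows from (ii) ⇒ (i) above. For sufficiency, let $U=U_{r,R,\kappa}$ be the function of Appendix A.5 for system (4) with $u_f=0$.

Let $e$ be a unit vector in the range of $P$. In Lemma A.4(b), let the first column of $Pu_g$ be $se$, let the other columns vanish, and send $s\to\infty$. We obtain $e^\top\nabla^2U\,e\ge0$ in the viscosity sense. Apply Lemma A.3 with $\kappa=c=0$ to the equation $\mathrm dx=e\,\mathrm dB^1_t$, stopped at time $t$ or at the ends of a segment, and let $t\to\infty$. This shows that $U$ is convex on every segment in $\mathbb B_R$ parallel to $e$.

Suppose $\varphi$ touches $U$ from above at $z\in\mathbb B_{R/2}$. Then $e\cdot\nabla\varphi(z)$ is a subgradient at $0$ of the convex function $s\mapsto U(z+se)$, $|s|\le R/2$. Since $-1\le U\le0$, it follows that $|P^\top\nabla\varphi(z)|\le2/R$. Thus in $\mathbb B_{R/2}$, the function $U$ satisfies the hypothesis of Lemma A.3 for the full system (4), with $c=2|u_f|/R$.

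Repeat the argument of Appendix A.6, now stopping when $|x_t|+\int_0^t|u_f|\,\mathrm ds$ reaches a level $R'<R/2$. The result is
$$U_R^*(x)\le-q_{R'}(x)+2R'/R,\qquad|x|<R'.$$
Letting $x\to0$ and then $R'\downarrow0$ gives the first limit in (8). Taking $R'=\sqrt R$ gives the second. Proposition A.5 and Theorem 3.2 now provide a certificate, and hence a stabilizer, with $u_f=0$. ∎

### A.8 Proof of Theorem 4.2

The implication (iii) ⇒ (i) is trivial.

**(i) ⇒ (ii).** Near the origin, $|u_f(x)|\le L|x|$. So (5) gives the first limit required for controllability with finite effort, and almost sure exponential convergence gives the second.

For the linearization, consider $x_t/s$ with initial state $sx_0$, and let $s\downarrow0$. The rescaled coefficients $f(sx)/s$ and $g(sx)/s$ converge locally uniformly to their linear parts. By the Arzelà–Ascoli theorem, $u_f(sx)/s$ and $u_g(sx)/s$ converge along a subsequence to globally Lipschitz feedbacks vanishing at $0$. By localization and Gronwall's inequality, the rescaled solutions converge in probability, uniformly on bounded time intervals. The event in (5), restricted to such an interval, is closed. Hence the limiting linearized closed loop satisfies (5) for every $x_0$, which gives both required limits.

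**(ii) ⇒ (iii).** Set $u_f=0$ and use the control variable $a=P^\top g+u_g$, with reference feedback $a_0(x)=|x|E$. By Appendix A.7, condition (8) holds for both the system and its linearization.

*Step 1: a self-similar certificate.* The linearization is invariant under $(x,a)\mapsto(sx,sa)$. In Proposition A.5 we may therefore take $\rho_n=\rho^n$ and $W_n=W_0(\cdot/\rho^n)$, for one sufficiently large $\rho$. Smoothing on one shell and copying the result gives $V(\rho x)=2V(x)$.

The proof of Theorem 3.2 preserves this symmetry if it is carried out as follows. Choose finitely many boxes $D_i$ whose dilates $\rho^nD_i$ cover the bad set. Each box is so small that its own dilates have disjoint closures. Use the cells
$$Q_i=D_i\setminus\bigcup_{j<i}\bigcup_{n\in\mathbb Z}\rho^n\bar D_j$$
and their dilates. Accompany each corrector $w$ by all its copies $2^nw(\cdot/\rho^n)$, and each change of feedback by its dilated copies. Every inequality then needs checking on only one compact shell, which meets finitely many copies.

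We obtain a certificate $(V^0,a^0)$ for the linearization with
$$V^0(\rho x)=2V^0(x),\qquad a^0(\rho x)=\rho\,a^0(x).$$
We also obtain a smooth homotopy $H(x,s)$, $s\in[0,1]$, from $a_0$ to $a^0$. It is noisy for the linearization and satisfies $H(\rho x,s)=\rho H(x,s)$.

By self-similarity, $a^0$ extends to a Lipschitz map vanishing at $0$. With $\gamma=\log2/\log\rho$, we also have
$$c_1|x|^\gamma\le V^0\le c_2|x|^\gamma,\qquad|x||\nabla V^0|+|x|^2|\nabla^2V^0|\le CV^0.$$
For the linearization, compactness gives $\mathcal L_{a^0}V^0\le-2cV^0$ for some $c>0$, and the noise along $H$ has norm at least $c'|x|$. The nonlinear coefficients differ from the linear ones by $O(|x|^2)$. Hence there is $\delta>0$ such that, for the nonlinear system on $0<|x|\le\delta$, the noise along $H$ is nonzero and
$$\mathcal L_{a^0}V^0\le-cV^0.\tag{9}$$

*Step 2: extension to the whole space.* Take $\chi\in C_c^\infty(\mathbb B_\delta;[0,1])$ equal to $1$ near $0$. The feedback $a_1(x)=H(x,\chi(x))$ is noisy for the nonlinear system and equals $a^0$ near $0$. As shown in Section 4, it can serve as the reference feedback.

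Let $V^1$ be given by Proposition A.5 for the nonlinear system. Put $\eta=\frac12\min_{|x|=\delta}V^0$, and choose $\varepsilon>0$ with $\eta+\varepsilon V^1<V^0$ on $|x|=\delta$. The opposite inequality holds near the origin. Apply Lemma A.2 on a shell between a small sphere and $|x|=\delta$. This gives a positive $0$-admissible function on $\Omega$, equal to $V^0$ near $0$ and to $\eta+\varepsilon V^1$ outside $\mathbb B_\delta$.

By (9), this function and $a_1$ have no bad points near the origin. Theorem 3.2 therefore gives a certificate $(V,a)$ that equals $(V^0,a^0)$ near $0$. The feedback $u_g=a-P^\top g$ is locally Lipschitz on $\mathbb R^d$, smooth on $\Omega$, and zero at the origin. By Appendix A.6, it drives every initial state to $0$ almost surely.

*Step 3: the exponential bound.* Let $\tau$ be the exit time from a small ball on which $(V,a)=(V^0,a^0)$ and (9) holds. Then $e^{c(t\wedge\tau)}V(x_{t\wedge\tau})$ is a nonnegative supermartingale. With probability at least $1-\varepsilon$ it never exceeds $V(x_0)/\varepsilon$, and on that event
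$$|x_t|\le\Big(\frac{c_2}{c_1\varepsilon}\Big)^{1/\gamma}|x_0|\,e^{-ct/\gamma}\qquad(t\le\tau).$$
For sufficiently small $|x_0|$, this forces $\tau=\infty$. Hence (5) holds with $\lambda=c/\gamma$. ∎
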